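\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\Rmix}{R_{\mathrm{mix}}}
\newcommand{\Rfut}{R_{\mathrm{future}}}
\newcommand{\dHH}{d_{\mathcal{H}\Delta\mathcal{H}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\cov}{cov}
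\DeclareMathOperator{\KL}{KL}

\title{\bfseries Generalization under Latent Regime Switching\\ without a Mismatch Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data switch between a calm and a crisis regime according to a Markov chain, the bound of \citet{poudel2026} on next-step risk carries a mismatch penalty that does not shrink with the sample size. We remove this penalty without observing the regimes and without assuming that they are separated. Suppose that crisis is the rarer regime and that a few crises are expected in the training window. For every class of VC dimension $d$, a reweighted empirical risk then estimates the future risk uniformly at the rate
\[
\sqrt{d/n}+(\kappa d/n)^{1/4}+\kappa^{1/3}n^{-1/6},
\qquad \kappa=p_{01}^2/(p_{01}+p_{10}),
\]
where $p_{01},p_{10}$ are the switching probabilities. For each such chain with $p_{01}+p_{10}\le1/2$ we prove a lower bound that matches up to a constant factor, also in the confidence level. The estimator needs the spectral gap only up to a constant factor. A variant that is told nothing about the chain pays an additional $\ln\ln n$.
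\end{abstract}

\section{Introduction}\label{sec:intro}

A model trained on a long history has seen a blend of conditions, but it is deployed under the conditions of the moment. A classifier fitted to many years of market or hospital data, for example, is tuned to a mixture of quiet and turbulent periods. If today is quiet, tomorrow is very likely to be quiet too, and the training error is then an average under the wrong distribution. Collecting a longer history does not repair this.

\citet{poudel2026} formalized the problem with a latent two-state Markov chain. Let $\pi$ be the crisis fraction in training, $p_{01}$ the probability of entering a crisis, and $g$ the spectral gap. The main result of that paper (Theorem~4.13) states that, when the current regime is calm, with probability $1-\delta$ every classifier $f$ in the class satisfies
\begin{equation}\label{eq:source}
\begin{split}
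\Rfut(f)\le{}&\Rhat_S(f)+2\mathfrak R_S
+3\sqrt{\frac{(\ln(nC_\mu)+2)\ln(2/\delta)}{2ng}}\\
&+|p_{01}-\pi|\bigl(\tfrac12\dHH(P_1,P_0)+\lambda_{01}\bigr).
\end{split}
\end{equation}
Here $\mathfrak R_S$ is the empirical Rademacher complexity of the loss class, $C_\mu$ is the reciprocal of the smaller stationary probability, and the last bracket bounds the difference between the crisis and calm risks of $f$. The third term grows as regimes become more persistent. The fourth does not depend on $n$, and it is presented there as a cost that every certificate must pay.

This paper shows that the fourth term can be estimated and subtracted, and determines how accurately this can be done. We derive an identity that writes future risk as a weighted training risk whose weights involve only observed losses (Lemma~\ref{lem:id}). We turn it into a two-sided uniform bound with no mismatch penalty and no logarithmic factor (Theorem~\ref{thm:main}), and we give a version that needs no information about the transition matrix (Theorem~\ref{thm:adapt}). We then prove that every term of the bound is necessary, even for a learner who is given the transition matrix (Theorem~\ref{thm:lower}).

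The optimal rate depends on the chain through the single number $\kappa=\pi p_{01}=\pi^2g$. At a fixed crisis fraction, persistence therefore makes the problem easier, whereas it makes \eqref{eq:source} worse. The assumption that crisis is the rarer regime cannot simply be dropped: for a balanced chain, an excess risk of order $\sqrt g$ remains at every sample size (Proposition~\ref{prop:bal}).

\section{Related Study}

\subsection{Generalization under shift and dependence}

The bound \eqref{eq:source} combines the divergence of \citet{bendavid2010} with the blocking method of \citet{yu1994}. Weighted empirical risks for time series were analyzed by \citet{kuznetsov2015}, whose bounds retain a discrepancy term, and by \citet{zimin2015}, who condition on a finite stretch of observed history. \citet{mazzetto2023} choose the best recent window adaptively. In our model the current calm spell has length of order $1/p_{01}$, so a window confined to it has estimation error of order $\sqrt{dp_{01}}$ however long the history is.

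One may also cut the sample into batches and regard those that meet a crisis as corrupted \citep{qiao2018}. For VC classes, batches of length $L$ and a corrupted fraction $\beta$, \citet{jain2020} obtain error $O(\beta\sqrt{\ln(1/\beta)/L})$. With $L\asymp1/g$ and $\beta\asymp\pi$ this expression is $\sqrt{\kappa\ln(1/\pi)}$, which again does not decrease with $n$. Our rate is always $O(\sqrt{d/n}+\sqrt\kappa)$, and it tends to zero for every fixed chain that we cover.

\subsection{Learning hidden Markov models}

Recovering a hidden Markov model from moments of past, present and future is a standard idea \citep{anandkumar2012}. For two states, \citet{abraham2023a,abraham2023b} obtain minimax rates in terms of a lower bound on the separation of the emission laws. Their rates are sharp when the spectral gap is treated as a constant. We borrow from them the plan of finding a separating function on one sample and solving low-order moment equations on another. \citet{pham2026} give separation-dependent rates for Gaussian emissions and independent trajectories of fixed length. Our signed weights resemble the unbiased losses that \citet{natarajan2013} use for noisy labels.

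\subsection{Minimax rates without separation}

The closest results are those of \citet{zhang2022} and \citet{karagulyan2024}. For a symmetric chain and isotropic (sub-)Gaussian emissions with opposite means, they show that the mean can be estimated up to sign at the optimal rate $\sqrt{d/n}+(gd/n)^{1/4}$. Block averaging, the observation that persistence helps, and adaptation over block lengths all come from these papers. \citet{kaddouri2026} study recovery of the state sequence in the same symmetric model. For i.i.d.\ Gaussian mixtures with two components, the exponents $1/4$ and $1/6$ appear in the rate $(d/n)^{1/4}+n^{-1/6}$ of \citet{doss2023}, which extends \citet{heinrich2018}.

We treat arbitrary emission laws, an arbitrary VC class, and an asymmetric chain. Asymmetry produces a third term that is absent from the symmetric rate, and it replaces $g$ by $\pi^2g$. To our knowledge, neither the upper nor the lower bound with this dependence on the chain was known.

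\section{Problem Setup and Notation}\label{sec:setup}

\begin{definition}[Regime process]
The regimes $Z_t\in\{0,1\}$, with $0$ for calm and $1$ for crisis, form a Markov chain with switching probabilities $p_{01},p_{10}>0$. We write
\[
p=p_{01},\quad g=p_{01}+p_{10},\quad \pi=p/g,\quad \lambda=1-g,\quad v=\pi(1-\pi),\quad \kappa=\pi^2g .
\]
\end{definition}

\begin{definition}[Distributions and risks]
Let $P_0,P_1$ be arbitrary laws on $\mathcal X\times\{-1,1\}$. Let $\Fc$ be a class of classifiers of VC dimension $d\ge1$, taken countable to avoid questions of measurability. The $0/1$ risk under $P_z$ is $R_z(f)$. We put $\Delta(f)=R_1(f)-R_0(f)$ and
\[
\Rmix(f)=R_0(f)+\pi\Delta(f),\qquad \Rfut(f)=R_0(f)+p\,\Delta(f).
\]
For a sample $S=((x_t,y_t))_{t\le n}$, let $\ell_t(f)=\one[f(x_t)\ne y_t]$ and $\Rhat_S(f)=\frac1n\sum_t\ell_t(f)$.
\end{definition}

Thus $\Rfut$ is the risk at time $n+1$ given $Z_n=0$, and $\Rfut-\Rmix=-\pi\lambda\Delta$.

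\begin{definition}[Window averages]
For a sequence $(X_t)$ and a window length $L$, put
\[
X_t^-=\frac1L\sum_{k=1}^LX_{t-k},\qquad X_t^+=\frac1L\sum_{k=1}^LX_{t+k},\qquad X_t^\to=X_{t+1},\qquad \theta_L=\frac1L\sum_{k=1}^L\lambda^k .
\]
Over a specified set of times, $\av X$ is the average of $X_t$. The average product of two or three sequences, each centered at its own average, is written $\cov(\cdot,\cdot)$ or $\cov(\cdot,\cdot,\cdot)$.
\end{definition}

\begin{definition}[Rate function]
For $\delta\in(0,1/2]$, let $u=\ln(2/\delta)$, $D=\lceil d+u\rceil$, $s=\sqrt{u/n}$, $\rho=\sqrt{D/n}$, and
\[
\Psi(k)=\sqrt{\frac{d+u}{n}}+\Bigl(\frac{k(d+u)}{n}\Bigr)^{1/4}+k^{1/3}\Bigl(\frac un\Bigr)^{1/6}.
\]
\end{definition}

\begin{assumption}[Sampling model]\label{ass}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item The chain is stationary. Given the whole path $Z$, the pairs $(x_t,y_t)$ are independent with laws $P_{Z_t}$. The learner sees only $S$.
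\item \emph{Persistence:} $g\le1$.
\item \emph{Crisis is the rarer regime:} $\pi\le\pi_0$ for a fixed $\pi_0<1/2$.
\end{enumerate}
\end{assumption}

Parts (a) and (b) are the setting of \citet{poudel2026} for a raw historical window, with conditional independence made explicit. Part (c) is additional. Throughout, unspecified constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend at most on $\pi_0$.

\section{Theory}\label{sec:theory}

We first isolate the mismatch, then construct an estimator that removes it, and finally show that its accuracy is optimal. The proofs are in Appendix~\ref{app}.

\subsection{The reweighting identity}

Conditioning on the regime path already removes the spectral gap from the part of \eqref{eq:source} that does not involve $\Delta(f)$. This routine observation needs no restriction on $\pi$ or $n$.

\begin{proposition}[Unweighted bound]\label{prop:plain}
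Under Assumption~\ref{ass}(a,b), given $Z_n=0$, with probability at least $1-\delta$ every $f\in\Fc$ satisfies
\[
\Rfut(f)\le\Rhat_S(f)+2\mathfrak R_S+3\sqrt{\frac{\ln(4/\delta)}{2n}}
+\Bigl(|p-\pi|+C\sqrt{\frac{\pi u}{ng}}+\frac{Cu}{ng}\Bigr)|\Delta(f)| .
\]
\end{proposition}

No sharper analysis of $\Rhat_S$ can remove the term $|p-\pi|\,|\Delta(f)|$, because $\Rhat_S$ converges to $\Rmix$. The estimator itself has to change, and the next identity shows how.

\begin{lemma}[Reweighting identity]\label{lem:id}
Let Assumption~\ref{ass} hold with $g<1$. Fix $L\ge1$ and $h\in\Fc$ with $\Delta(h)\neq0$, and put $H=\theta_L\Delta(h)$ and $X_t=\ell_t(h)-\Rmix(h)$. Then
\begin{gather*}
m_{-+}:=\E X_t^-X_t^+=vH^2,\qquad m_3:=\E X_t^-X_tX_t^+=v(1-2\pi)H^2\Delta(h),\\
m_{-0}:=\E X_t^-X_t=vH\Delta(h),\qquad m_{0+}:=\E X_tX_t^+=vH\Delta(h).
\end{gather*}
The root of $m_{0+}a^2-m_3a-m_{-+}m_{-0}$ that has the sign of $m_3$ is $a=(1-\pi)H$, and
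\[
\Rfut(f)=\E\bigl[(1-X_t^-/a)\,\ell_{t+1}(f)\bigr]\qquad\text{for every }f\in\Fc .
\]
\end{lemma}

One regime-sensitive classifier $h$, which we call a \emph{witness}, thus yields weights that correct the risks of all classifiers at once. The weights are determined by moments of observed losses.

\subsection{Estimation of the weights}

The identity is unstable when the regimes are close, but in that case the mismatch is small. The estimator therefore applies the correction only when the data pass two tests.

For $L\le n/(100D)$, place $N=\lfloor n/(4L+2)\rfloor$ disjoint windows of length $2L+1$ in the first half of the sample. Define
\[
V_L(f)=\cov\bigl(\ell^-(f),\ell^+(f)\bigr),
\]
where the averages run over the $N$ window centers. Note that $N\asymp n/L$ and $N\ge D$.

\begin{definition}[Corrected risk]\label{def:est}
The inputs are $S,d,\delta$ and a number $G\in(0,1]$. Let $K_1,K_2$ be constants. To \emph{stop} means to return $\Rt_G=\Rhat_S$. Stop if $n<100D$.
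\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item \emph{Witness.} Put $L_0=\lfloor\min\{1/G,\,n/(100D)\}\rfloor$. Let $h$ maximize $V_{L_0}$ over $\Fc$, and put $V=V_{L_0}(h)$. Stop if $V\le K_1\rho/\sqrt{L_0}$.
\item \emph{Moments.} Put $L=\min\{L_0,\lceil1/V\rceil\}$ and $Y_t=\ell_t(h)$. With window length $L$ and averages over $J=\{t:n/2+L<t\le n-L\}$, compute
\begin{gather*}
M_{-+}=\cov(Y^-,Y^+),\qquad M_{-0}=\cov(Y^-,Y),\\
M_{0+}=\cov(Y,Y^+),\qquad M_3=\cov(Y^-,Y,Y^+).
\end{gather*}
Stop if one of the first three is not positive, or if $|M_3|\le K_2s/L$.
\item \emph{Weights.} Let $\hat a$ be the root of $Q(a)=M_{0+}a^2-M_3a-M_{-+}M_{-0}$ that has the sign of $M_3$. Return
\[
\Rt_G(f)=\frac1{|J|}\sum_{t\in J}\Bigl(1-\frac{Y_t^--\av{Y^-}}{\hat a}\Bigr)\ell_{t+1}(f).
\]
\end{enumerate}
\end{definition}

\subsection{Main generalization bound}

\begin{theorem}[Penalty-free bound]\label{thm:main}
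There are constants $K_1,K_2,C_0,C$ with the following property. Let Assumption~\ref{ass} hold, let $g\le G\le1$, and suppose that $np_{01}\ge C_0\ln^2(2/\delta)$. Given $Z_n=0$, with probability at least $1-\delta$,
\[
\sup_{f\in\Fc}\bigl|\Rfut(f)-\Rt_G(f)\bigr|\le C\,\Psi(\pi^2G).
\]
In particular, if $G\le2g$ the error is at most a constant times
\[
\sqrt{\frac{d+\ln(2/\delta)}{n}}+\Bigl(\frac{\kappa\,(d+\ln(2/\delta))}{n}\Bigr)^{1/4}+\kappa^{1/3}\Bigl(\frac{\ln(2/\delta)}{n}\Bigr)^{1/6}.
\]
\end{theorem}

Up to a constant factor, $np_{01}$ is the expected number of crises that begin in the training window. The condition on it does not involve $d$.

The proof has three ingredients. A chaining argument controls $V_L$ uniformly over $\Fc$ without logarithmic loss. Sample splitting keeps $d$ out of the third moment. Finally, although each moment fluctuates with the regime path on the slow scale $\sqrt{\pi/(ng)}$, these fluctuations cancel in the equation for $\hat a$, except near the times at which the regime switches. Shortening the window from $L_0$ to $L$ makes the contribution of those times small enough.

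\begin{corollary}[Certificate and excess risk]\label{cor}
On the event of Theorem~\ref{thm:main}, $\Rfut(f)\le\Rt_G(f)+C\Psi(G)$ for all $f\in\Fc$, and any minimizer $\hat f$ of $\Rt_G$ satisfies
$\Rfut(\hat f)-\inf_{f\in\Fc}\Rfut(f)\le2C\Psi(\pi^2G)$.
\end{corollary}

Both claims follow at once from the two-sided bound. The certificate involves no regime labels and none of $p_{01}$, $\pi$, $\dHH$, $\lambda_{01}$. The choice $G=1$ is always admissible and already gives a slack that tends to zero.

\subsection{Unknown persistence}

The value of $G$ can be chosen from the data. In this subsection we replace $u$ by $u'=\ln(2/\delta)+\ln\ln(en)$ in $D$, $s$, $\rho$ and $\Psi$, and we write $\Psi'$ for the resulting rate.

Let $\hat L$ maximize $T_L=\sqrt L\max_fV_L(f)$ over the powers of two with $1\le L\le n/(100D)$. If there is no such $L$, or if $T_{\hat L}\le K_3\rho$, put $\Rt=\Rhat_S$. Otherwise let $\Rt$ be the output of Definition~\ref{def:est} on the second half of the sample, with confidence parameter $\delta/2$ and $G=\min\{1,21/\hat L\}$.

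\begin{theorem}[Adaptive bound]\label{thm:adapt}
There are constants $K_3,C_0',C$ with the following property. Let Assumption~\ref{ass} hold with $g\le1/2$, and suppose that $np_{01}\ge C_0'(u')^3$. Given $Z_n=0$, with probability at least $1-\delta$,
\[
\sup_{f\in\Fc}|\Rfut(f)-\Rt(f)|\le C\,\Psi'(\kappa).
\]
\end{theorem}

\subsection{Lower bounds and what remains unavoidable}

In the next two results the learner may know the transition matrix, may be randomized, and may return a classifier outside $\Fc$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a universal $c>0$ with the following property. Fix any chain with $g\le1/2$, any class $\Fc$ of VC dimension $d$, any $\delta\le1/8$, and any $n\ge d+u$. For every learner $\hat f$ there are $P_0,P_1$ such that, under Assumption~\ref{ass}(a),
\[
\Prob\Bigl(\Rfut(\hat f)-\inf_{f\in\Fc}\Rfut(f)\ge c\,\Psi(\kappa)\Bigm|Z_n=0\Bigr)>\delta .
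\]
\end{theorem}

Minimizing a uniform estimate of $\Rfut$ gives a learner, so the same lower bound applies to uniform estimation. Wherever Theorems~\ref{thm:main} and~\ref{thm:lower} both apply, $\Psi(\kappa)$ is therefore the minimax rate of both problems, jointly in $n,d,\delta,p_{01},p_{10}$.

\begin{proposition}[Balanced regimes]\label{prop:bal}
Let $p_{01}=p_{10}\le1/4$. For every $n$ and every learner there are $P_0,P_1$ for which, under Assumption~\ref{ass}(a) and given $Z_n=0$, the excess future risk is at least $\sqrt g/16$ with probability at least $3/8$.
\end{proposition}

\section{Discussion}

At fixed confidence the rate has three phases. If $\kappa\le d/n$, it is the i.i.d.\ rate $\sqrt{d/n}$, and latent switching costs only a constant factor, even when the penalty in \eqref{eq:source} is of order one. If $d/n\le\kappa\le d^3/n$, the rate is $(\kappa d/n)^{1/4}$, and the difficulty lies in finding a witness. If $\kappa\ge d^3/n$, the rate is $\kappa^{1/3}n^{-1/6}$, and the difficulty lies in deciding which of two nearly identical regimes is the common one.

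These results narrow the irreducibility claims of \citet{poudel2026}. The lower bound there concerns training data that contain no crisis. The certification argument there asks for validity over a range of future transition probabilities. When the same chain generates both the past and the next step, and the past contains a few crises, the penalty can be removed. Doing so does not require a forecast of when the next crisis will arrive.

The results have limits. Outside Assumption~\ref{ass}(c) and the condition on $np_{01}$, our only upper bound is Proposition~\ref{prop:plain}. Optimality is proved only for $g\le1/2$, and we do not know whether the $\ln\ln n$ in Theorem~\ref{thm:adapt} is needed. The main bound uses the VC dimension in place of the empirical Rademacher complexity, and we have not computed its constants. The witness search is an optimization over $\Fc$ that may be computationally hard. We report no experiments.

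\section{Conclusion}

Under two-state latent Markov switching with crisis as the rarer regime, the difference between training risk and next-step risk can be learned from the order of the observations. A reweighted empirical risk replaces the constant mismatch penalty by the vanishing rate $\Psi(\kappa)$, and for $g\le1/2$ no method improves on this rate by more than a constant. The corresponding rate for three or more regimes remains open.

\appendix
\section{Proofs}\label{app}

Write $\Delta_*=\sup_f|\Delta(f)|$ and
\[
\ell_t(f)=R_0(f)+\Delta(f)Z_t+\eps_t(f).
\]
Given $Z$, the processes $\eps_t(\cdot)$ are independent, centered and bounded by $1$. The chain is reversible. It can be generated by \emph{refreshing}: at each step, with probability $g$, the state is redrawn from $\mathrm{Bernoulli}(\pi)$, and otherwise it is kept. Hence $\E[Z_{t\pm k}-\pi\mid Z_t]=\lambda^k(Z_t-\pi)$ under stationarity. Two copies that share their refreshments disagree at no more than $1/g$ times in expectation.

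We write $\|\cdot\|_{L^r}$ for moment norms, with $r\ge2$, and $\sigma_t$ for independent random signs. The abbreviation ``w.h.p.'' means with failure probability at most $\delta/200$. By Markov's inequality, $\|X\|_{L^r}\le M$ for some $r\ge u$ implies $|X|\lesssim M$ w.h.p. A bounded number of such estimates also hold jointly w.h.p., after enlarging constants. We use the following standard facts.

\begin{itemize}[leftmargin=2.6em]
\item[(F1)] For $T\subset\mathbb R^m$ inside the centered Euclidean ball of radius $R$, with covering numbers $\mathcal N(T,\eta)$, Dudley's inequality gives
\[
\Bigl\|\sup_{\tau\in T}\Bigl|\sum_t\sigma_t\tau_t\Bigr|\Bigr\|_{L^r}\lesssim\int_0^R\sqrt{\ln\mathcal N(T,\eta)}\,d\eta+R\sqrt r .
\]
Under every probability measure, the loss class has $L^2$ covering numbers at most $(2/\eta)^{Cd}$ for $\eta<1$ \citep[Chapter~8]{vershynin2018}. Hence, given $S$, we have $\|\sup_f|\sum_tc_t\sigma_t\ell_t(f)|\|_{L^r}\lesssim\|c\|_2\sqrt{d+r}$ for fixed $c$. By symmetrization the same bound holds for $\sum_tc_t\eps_t(f)$ given $Z$.
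\item[(F2)] Let $X_1,\dots,X_N$ be independent and centered. If $\|X_j\|_{L^r}\le b_jr$ for all $r$, then $\|\sum X_j\|_{L^r}\lesssim\sqrt r\|b\|_2+r\|b\|_\infty$ (Bernstein). If $\|X_j\|_{L^r}\le r^{3/2}$ for all $r$, then $\|\sum X_j\|_{L^r}\lesssim\sqrt{rN}+r^{3/2}$ \citep[Theorem~3.1]{kc2018}.
\item[(F3)] Let $\xi$ have independent centered coordinates in $[-1,1]$. A multilinear form of degree $k$ in $\xi$ has $L^r$ norm at most $r^{k/2}$ times the Euclidean norm of its coefficients \citep{bonami1970}. For a matrix $A$, the $L^r$ norm of $\|A\xi\|_2$ is $O(\|A\|_F+\sqrt r\|A\|_{\mathrm{op}})$ \citep[Section~6.3]{vershynin2018}. Both bounds pass from signs to $\xi$ by Jensen's inequality, since each $\xi_t$ is a conditional expectation of a uniform sign.
\item[(F4)] $\|\max_{i\le M}|X_i|\|_{L^r}\le e\max_i\|X_i\|_{L^{r+\ln M}}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:id} (reweighting identity)}
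\begin{proof}
\textbf{Step 1 (moments).} Given $Z_t$, the variables $X_t^-,X_t,X_t^+$ are independent, with means $H(Z_t-\pi)$, $\Delta(h)(Z_t-\pi)$ and $H(Z_t-\pi)$. The second and third moments of $Z_t-\pi$ are $v$ and $v(1-2\pi)$. This gives the four formulas.

\textbf{Step 2 (root).} The quadratic equals $vH\Delta(h)\,(a-(1-\pi)H)(a+\pi H)$, and $m_3$ has the sign of $H$.

\textbf{Step 3 (weights).} For $a=(1-\pi)H$ we have $\E[1-X_t^-/a\mid Z_t]=(1-Z_t)/(1-\pi)$. Given $Z_t$, the loss $\ell_{t+1}(f)$ is independent of $X_t^-$, and its mean on $\{Z_t=0\}$ is $\Rfut(f)$.
\end{proof}

\subsection{Fluctuations of the regime path}

Say that $F(Z_1,\dots,Z_m)$ has \emph{influence} at most $K$ if, for all $t$ and all values of $Z_{<t}$,
\[
\bigl|\E[F\mid Z_{<t},Z_t=1]-\E[F\mid Z_{<t},Z_t=0]\bigr|\le K .
\]

\begin{lemma}\label{lem:path}
Let $m\le n$ and $x\ge1$, and let $Z_1$ have any law. If $F$ has influence at most $K$, then with probability at least $1-3e^{-x}$ it is within $O(K(\sqrt{npx}+x))$ of its stationary mean. Moreover:
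\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item If changing one coordinate changes $F$ by at most $K'$, its influence is at most $K'/g$.
\item Let $\psi:\{0,1\}^{2L+1}\to[-1,1]$ satisfy $|\psi|\le gL$ on the two constant strings. Then a sum of $\psi(Z_{t-L},\dots,Z_{t+L})$ over distinct times $t$ has influence $O(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (martingale).} Take $K=1$. The innovation $\zeta_t=Z_t-p-\lambda Z_{t-1}$ has conditional mean zero and conditional variance at most $p+gZ_{t-1}$. We have $F-\E[F\mid Z_1]=\sum_{t\ge2}c_t\zeta_t$ with predictable $|c_t|\le1$, and $\E[F\mid Z_1]$ is within $1$ of the stationary mean. Put $W=\sum_{t=2}^m(p+gZ_{t-1})$. Since $e^y\le1+y+y^2$ for $|y|\le1$, for any predictable $|c_t|\le1$ and any $|b|\le1$,
\[
\Prob\Bigl(b\sum c_t\zeta_t>b^2W+x\Bigr)\le e^{-x}.
\]

\textbf{Step 2 (variance).} Summing the definition of $\zeta_t$ gives $W\le2np+1+\sum\zeta_t$. Step~1 with $c_t=1$ and $b=1/2$ then shows that $W\le4np+2+4x$, except with probability $e^{-x}$. Applying Step~1 to $F$ with $b=\pm\sqrt{x/(np+x)}$ proves the first claim.

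\textbf{Step 3 (influences).} Part (a) follows by coupling two copies through their refreshments. For (b), the at most $2L+1$ windows containing time $t$ contribute at most $2$ each, and earlier windows contribute nothing. Whatever its first state, a window is nonconstant with probability at most $2gL$. The conditional mean of $\psi$ given that state is thus at most $3gL$ in absolute value. A window starting at $t+k$ therefore contributes at most $6gL\lambda^k$, and these terms sum to at most $6L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Let $\hat\pi=\frac1n\sum_tZ_t$. Given $Z$, the observations are independent and $\Rhat_S(f)$ has mean $R_0(f)+\hat\pi\Delta(f)$. Apply the Rademacher bound \citep[Theorem~3.3]{mohri2018}, whose proof uses only independence, at level $\delta/2$. It remains to add $(p-\hat\pi)\Delta(f)$. Lemma~\ref{lem:path}(a), applied to the reversed chain started at $Z_n=0$, gives $|\hat\pi-\pi|\lesssim(\sqrt{npu}+u)/(ng)$ with probability at least $1-\delta/2$.
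\end{proof}

\subsection{Noise in the witness search}

\begin{lemma}\label{lem:quad}
Let $L\le n/(100D)$, take averages over the $N$ window centers, and put $\nu_L=\av{(Z^--\pi)^2+(Z^+-\pi)^2}$. Given $Z$, w.h.p.\ every $f\in\Fc$ satisfies
\[
\bigl|V_L(f)-\Delta(f)^2\cov(Z^-,Z^+)\bigr|\lesssim|\Delta(f)|\,\rho\sqrt{\nu_L}+\rho/\sqrt L .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (reduction).} Expand $V_L(f)$. By (F1), uniformly in $f$, the terms $\cov(Z^\mp,\eps^\pm(f))$ are $O(\rho\sqrt{\nu_L})$, and $|\av{\eps^-(f)}\av{\eps^+(f)}|\lesssim\rho^2\le\rho/\sqrt L$. It remains to bound $\sup_f|\av{\eps^-(f)\eps^+(f)}|$.

Symmetrize the left half-windows given the right ones, then symmetrize the right ones, and condition on $S$. This costs a factor $4$ in $L^D$. Let $\Phi$ be the set of loss vectors $(\ell_t(f))_t$ on these $2NL$ times, with the norm $|\phi|^2=(2NL)^{-1}\sum_t\phi_t^2$. Let $U_j(\phi)$ and $U_j'(\phi)$ be $L^{-1/2}\sum_t\sigma_t\phi_t$, summed over the left and the right half of window $j$ respectively. Put $\Gamma(\phi)=\sum_jU_j(\phi)U_j'(\phi)$. Since $\sqrt{ND}/(NL)\asymp\rho/\sqrt L$, it suffices to prove
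\begin{equation}\label{eq:gamma}
\Bigl\|\sup_{\phi\in\Phi}|\Gamma(\phi)|\Bigr\|_{L^D}\lesssim\sqrt{ND}.
\end{equation}

\textbf{Step 2 (chaining).} For $\phi,\phi'\in\Phi\cup\{0\}$ and $w=\phi-\phi'$,
\begin{equation}\label{eq:incr}
\Gamma(\phi)-\Gamma(\phi')=\sum_j\bigl[U_j(w)U_j'(\phi)+U_j(\phi')U_j'(w)\bigr].
\end{equation}
The summands are independent and centered. The $j$th has $L^r$ norm $O(rb_j)$, where $b_j^2=L^{-1}\sum_{t\in\text{window }j}w_t^2\le2$. By (F2), the increment has $L^r$ norm $O(\sqrt{rN}|w|+r)$.

Let $\phi_0=0$. For $1\le k\le k_*=1+\lceil\log_2(N/D)\rceil$, let $\phi_k$ be the point nearest to $\phi$ in a $2^{-k}$-net of $\Phi$ of log-cardinality $O(dk)$. By (F4),
\[
\Bigl\|\sup_\phi|\Gamma(\phi_{k_*})|\Bigr\|_{L^D}\lesssim\sum_{k\le k_*}\bigl(2^{-k}\sqrt{NDk}+Dk\bigr)\lesssim\sqrt{ND}+Dk_*^2\lesssim\sqrt{ND}.
\]

\textbf{Step 3 (remainder).} Now let $w=\phi-\phi_{k_*}$, so that $|w|\le D/N$. For $y\in\mathbb R^N$, let $\|y\|_{(D)}$ be the Euclidean norm of its $D$ coordinates of largest modulus. Every other coordinate has modulus at most $\|y\|_{(D)}/\sqrt D$, so
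\begin{equation}\label{eq:top}
\Bigl|\sum_jx_jy_j\Bigr|\le\bigl(\|x\|_{(D)}+\|x\|_1/\sqrt D\bigr)\|y\|_{(D)} .
\end{equation}
The norm $\|y\|_{(D)}$ is at most twice the maximum of $\sum_jc_jy_j$ over a fixed set of at most $\binom ND5^D$ unit vectors $c$. By (F1) and (F4), $\sup_\phi\|U(\phi)\|_{(D)}$ therefore has $L^{2D}$ norm $O(\sqrt{D\ln(eN/D)})$. By the triangle inequality, so does $\sup_w\|U(w)\|_{(D)}$.

For fixed $c\in\{-1,1\}^N$, the sum $\sum_jc_jU_j(w)$ is a Rademacher process of radius at most $R=\sqrt{2N}\,D/N$. Its entropy integral is $O(R\sqrt{d\ln(eN/D)})=O(R\sqrt N)$. By (F1), its supremum has $L^{3N}$ norm $O(R\sqrt N)=O(D)$. Taking the maximum over $c$ with (F4) shows that $\sup_w\|U(w)\|_1$ has $L^{2D}$ norm $O(D)$.

The same bounds hold for $U'$. By \eqref{eq:incr}, \eqref{eq:top} and the Cauchy--Schwarz inequality, $\sup_\phi|\Gamma(\phi)-\Gamma(\phi_{k_*})|$ has $L^D$ norm $O(D\ln(eN/D))=O(\sqrt{ND})$. This proves \eqref{eq:gamma}.
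\end{proof}

\subsection{Noise in the moment equations}

Here averages run over $J$, and $|J|\ge n/3$. A superscript $0$ on $M$ or $Q$ means that $Y_t$ is replaced by $\Delta(h)Z_t$. The symbol $\bullet$ stands for any of the indices $-+$, $-0$, $0+$.

\begin{lemma}\label{lem:noise}
Fix $h$ and $L\le\min\{n/(100D),\,n/u^2\}$. Condition on a path $Z$ for which $\Delta_*^2\av{Z^-+Z+Z^++Z^\to}\lesssim1/L$. Then w.h.p.
\begin{gather*}
|M_\bullet-M_\bullet^0|\lesssim\frac s{\sqrt L},\qquad |M_3-M_3^0|\lesssim\frac sL+\frac{|\Delta(h)|s}{\sqrt L},\qquad \sup_f|\av{\eps^\to(f)}|\lesssim\rho,\\
\sup_f\bigl|\cov(Y^-,\ell^\to(f))-\Delta(h)\Delta(f)\cov(Z^-,Z^\to)\bigr|\lesssim\frac\rho{\sqrt L}.
\end{gather*}
\end{lemma}

\begin{proof}
\textbf{Step 1 (products of noise).} Write $\eps=\eps(h)$. Let $\Pi$ be a product of $k$ distinct sequences among $\eps^-,\eps,\eps^+$, and let $c$ be a fixed sequence. We claim that w.h.p.
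\begin{equation}\label{eq:prod}
|\av{c\Pi}|\lesssim s\av{c^2}^{1/2}\quad(k=1),\qquad
|\av{c\Pi}|\lesssim sL^{-(k-1)/2}\|c\|_\infty\quad(k=2,3).
\end{equation}
The first bound is Hoeffding's inequality, since window averaging contracts the Euclidean norm.

For the second, let $\|c\|_\infty=1$ and cut $J$ into blocks of length $L$, the last possibly shorter. The sum of $c_t\Pi_t$ over a block is a multilinear form of degree $k$. If $\Pi$ contains $\eps$, this form has at most $L^k$ coefficients, each of modulus at most $L^{1-k}$. If $\Pi=\eps^-\eps^+$, it has at most $4L^2$ coefficients, each of modulus at most $1/L$. By (F3), its $L^r$ norm is $O(r^{3/2}L^{1-k/2})$. Block sums whose indices agree modulo $3$ are independent. By (F2), the total is $O(L^{1-k/2}(\sqrt{un/L}+u^{3/2}))$ w.h.p. Since $u^2\le n/L$, dividing by $|J|$ gives the claim.

\textbf{Step 2 (the four moments).} Each centered sequence among $Y^-,Y,Y^+$ is a signal, plus a noise, minus the average of that noise. The signal is $\Delta(h)$ times the centered $Z^-$, $Z$ or $Z^+$. It is bounded by $|\Delta(h)|$ and has mean square $O(1/L)$. The noise averages are $O(s)$, and $s\le1/\sqrt L$. The bound on $M_\bullet$ now follows from \eqref{eq:prod}.

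In $M_3$, consider first the terms with no noise average. By \eqref{eq:prod}, those with one or two noises are $O(|\Delta(h)|s/\sqrt L)$, and the one with three is $O(s/L)$. A term with exactly one noise average is $O(s)$ times a second-order average of size $O(1/L+s/\sqrt L)$, so it is $O(s/L)$. The remaining terms are $O(s^3)=O(s/L)$.

\textbf{Step 3 (uniform bounds).} The bound on $\av{\eps^\to(f)}$ is (F1). In the expansion of $\cov(Y^-,\ell^\to(f))$, the two terms that pair a signal with a noise are $O(\rho/\sqrt L)$, by (F1) and \eqref{eq:prod}. So is the product of the noise averages.

The remaining term $\av{\eps^-(h)\eps^\to(f)}$ is a weighted sum of products $\eps_i(h)\eps_j(f)$ with $i\ne j$. It equals four times the mean, over a uniformly random set $T$ of times, of the same sum restricted to $i\in T$ and $j\notin T$. Fix $T$ and condition on the observations in $T$. By (F1), the supremum over $f$ of the restricted sum has conditional $L^D$ norm $O(\sqrt D\,\|(\eps\one_T)^-\|_2/n)$. By (F3), $\|(\eps\one_T)^-\|_2$ has $L^D$ norm $O(\sqrt{n/L}+\sqrt D)=O(\sqrt{n/L})$. Averaging over $T$ gives $O(\rho/\sqrt L)$.
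\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (main bound)}
\begin{proof}
We prove the bound with failure probability at most $\delta/2$ for an arbitrary law of $Z_1$, without conditioning on $Z_n$. The theorem follows because $\Prob(Z_n=0)\ge1/2$ under stationarity. Fewer than $100$ w.h.p.\ events are used, and we work on their intersection. We may assume $n\ge100D$, since otherwise the bound is trivial. Until they are fixed in Step~4, the constants $C_0,K_1,K_2$ do not enter implied constants.

\textbf{Step 1 (scales and the uncorrected risk).} Put
\[
\omega=\frac{\sqrt{npu}}{ng}=\pi\sqrt{\frac u{np}}\le\frac\pi{\sqrt{C_0}},\qquad
\mathcal E=\rho+\Bigl(\frac{\pi\rho}{\sqrt{L_0}}\Bigr)^{1/2}+\Bigl(\frac{\pi^2s}{L_0}\Bigr)^{1/3}.
\]
Since $\rho^2\le1/L_0\lesssim G+\rho^2$, we have $\mathcal E\lesssim\Psi(\pi^2G)$. It suffices to bound the error by $O(\mathcal E)$.

For $L\le L_0$ we have $gL\le1$, so $\lambda/2\le\theta_L\le\lambda$. If $\lambda<1/2$, then $G\ge g>1/2$. Hence
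\begin{equation}\label{eq:dich}
\text{either }\lambda\ge1/2,\qquad\text{or }L_0=1\text{ and }\omega\le2s .
\end{equation}
By Lemma~\ref{lem:path}(a), a path statistic that each coordinate changes by $O(1/n)$ is w.h.p.\ within $O(\omega)$ of its stationary mean. Applying this to $\frac1n\sum_tZ_t$, and using (F1) and \eqref{eq:dich},
\begin{equation}\label{eq:fall}
\sup_f|\Rhat_S(f)-\Rfut(f)|\lesssim\rho+(\pi\lambda+\omega)\Delta_*\lesssim\rho+\pi\lambda\Delta_* .
\end{equation}

\textbf{Step 2 (the witness).} For any fixed $L\le n/(100D)$, the same concentration applies to $\av{Z^\pm}$, $\av{Z^-Z^+}$ and $\nu_L$ on the first half. The stationary variance of $Z_t^\pm$ is at most $\pi\min\{1,2/(gL)\}$. Therefore
\begin{equation}\label{eq:covz}
|\cov(Z^-,Z^+)-v\theta_L^2|\lesssim\omega,\qquad \nu_L\lesssim\pi\min\{1,1/(gL)\}+\omega .
\end{equation}
By Lemma~\ref{lem:quad}, $V_{L_0}(f)$ is within $O(\omega\Delta(f)^2+\sqrt\pi|\Delta(f)|\rho+\rho/\sqrt{L_0})$ of $v\theta_{L_0}^2\Delta(f)^2$. For large $C_0$ it follows that, for all $f$,
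\[
\bigl|V_{L_0}(f)-v\theta_{L_0}^2\Delta(f)^2\bigr|\le\tfrac12v\theta_{L_0}^2\Delta(f)^2+C_1\rho/\sqrt{L_0}.
\]
Indeed, in the first case of \eqref{eq:dich} this follows from the AM--GM inequality and $\rho^2\le\rho/\sqrt{L_0}$. In the second case every error term is $O(\rho)$.

Take $K_1\ge\max\{1,4C_1\}$. If the procedure stops in (i), then $\pi\lambda^2\Delta_*^2\lesssim K_1\rho/\sqrt{L_0}$, and \eqref{eq:fall} is $O(\sqrt{K_1}\,\mathcal E)$, as required. Otherwise $C_1\rho/\sqrt{L_0}\le V/4$, and the last display gives
\[
V/2\le v\theta_{L_0}^2\Delta(h)^2\le v\theta_{L_0}^2\Delta_*^2\le5V/2 .
\]
Assume this from now on. Let $L$ be as in (ii), and put $\Delta=\Delta(h)$ and $H=\theta_L\Delta$.

\textbf{Step 3 (the shortened window).} We have $V\asymp\pi H^2$, $LV\le2$ and $1/L\le1/L_0+V$. With \eqref{eq:dich}, these give
\begin{equation}\label{eq:rel}
\Delta_*\lesssim|\Delta|,\qquad \pi\Delta_*^2\lesssim\frac1L,\qquad \Delta^2\lesssim H^2+\frac1L,\qquad \frac1L\lesssim\frac1{L_0}+H^2 .
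\end{equation}
Also $V>K_1\rho/\sqrt{L_0}\ge K_1\rho^2$, so $\rho/\sqrt L\le\rho/\sqrt{L_0}+\rho\sqrt V\le2V/\sqrt{K_1}$. Put $\eta=C_0^{-1/2}+K_1^{-1/2}$. Using \eqref{eq:dich} once more,
\begin{equation}\label{eq:small}
\omega\Delta^2+\rho/\sqrt L\lesssim\eta\pi H^2,\qquad\text{and hence}\qquad\omega|\Delta|\lesssim\eta\pi|H| .
\end{equation}

\textbf{Step 4 (the moments).} Condition on the regimes and observations of the first half. This fixes $h$ and $L$, and the second half follows the same model with some initial law. Averages now run over $J$.

By Lemma~\ref{lem:path}(a), the averages of $Z^\to$ and of all products of distinct members of $Z^-,Z,Z^+$ are within $O(\omega)$ of their stationary means. Together with \eqref{eq:rel} and $L\le1/p\le n/u^2$, this verifies the hypotheses of Lemma~\ref{lem:noise}. It also gives $|M_\bullet^0-m_\bullet|\lesssim\omega\Delta^2$ and $|M_3^0-m_3|\lesssim\omega|\Delta|^3$, with $m_\bullet,m_3$ as in Lemma~\ref{lem:id}. Define
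\[
\alpha_z=\pi+\theta_L(z-\pi),\qquad a_0=\Delta(\alpha_1-\av{Z^-}),\qquad b_0=\Delta(\alpha_0-\av{Z^+}).
\]
Lemma~\ref{lem:noise} and \eqref{eq:small} yield
\begin{gather*}
|M_\bullet-m_\bullet|+|M_\bullet^0-m_\bullet|\lesssim\eta\pi H^2,\qquad |a_0-(1-\pi)H|\lesssim\eta|H|,\\
|M_3-m_3|\lesssim\eta\pi H^2|\Delta|+s/L .
\end{gather*}
Recall that $m_\bullet\ge vH^2$, and that $|m_3|\asymp\pi H^2|\Delta|$ by Assumption~\ref{ass}(c). Fix $C_0$ and $K_1$ so large that $M_\bullet/m_\bullet$, $M_\bullet^0/m_\bullet$ and $a_0/((1-\pi)H)$ lie in $[1/2,2]$, and that $|M_3-m_3|\le|m_3|/4+C_2s/L$. Put $K_2=4C_2$.

If the procedure stops in (ii), then $|m_3|\lesssim s/L$, so $\pi|H|\lesssim s/(LH^2)$. By \eqref{eq:fall} the error is $O(\rho+\pi|H|)$, and hence at most a constant times
\begin{equation}\label{eq:goal}
\rho+\frac{\rho}{|H|\sqrt L}+\min\Bigl\{\pi|H|,\frac s{LH^2}\Bigr\}.
\end{equation}
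Otherwise $|M_3-m_3|\le(|m_3|+|M_3|)/4$. Then $M_3$ has the sign of $H$, and $|M_3|\asymp|m_3|$. Steps 5--7 show that \eqref{eq:goal} bounds the error in this case too.

\textbf{Step 5 (cancellation along the path).} Consider the window functions
\[
\psi_1=(Z_t^--\alpha_1)(Z_t^+-\alpha_0),\qquad \psi_2=Z_t\psi_1,\qquad \psi_3=(Z_t^--\alpha_1)(Z_{t+1}-p).
\]
Each has stationary mean zero. Indeed, past and future are independent given $Z_t$; the past factor is centered when $Z_t=1$, and the future factor is centered when $Z_t=0$. Each is at most $gL$ in modulus on constant strings, because $\alpha_0$, $1-\alpha_1$ and $p$ are at most $gL$. By Lemma~\ref{lem:path}(b) and \eqref{eq:rel},
\begin{equation}\label{eq:cancel}
|\Delta\av{\psi_i}|\lesssim|\Delta|L\sqrt p\,s=\sqrt{gL\cdot L\pi\Delta^2}\;s\lesssim s .
\end{equation}

\textbf{Step 6 (the root).} Expanding the products gives the exact identities
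\begin{align*}
e_1&:=\Delta^2\av{\psi_1}=M_{-+}^0+a_0b_0,\\
e_2&:=\Delta^3\bigl(\av{\psi_2}-\av Z\av{\psi_1}\bigr)=M_3^0-a_0M_{0+}^0-b_0M_{-0}^0 .
\end{align*}
Hence $Q^0(a_0)=-a_0e_2-M_{-0}^0e_1$, which is $O(|H|\Delta^2s)$ by \eqref{eq:cancel}. By Lemma~\ref{lem:noise}, $|Q(a_0)-Q^0(a_0)|\lesssim|H|s\,(1/L+|\Delta|/\sqrt L)$. So \eqref{eq:rel} gives
\[
|Q(a_0)|\lesssim|H|s\,(H^2+1/L).
\]
The roots of $Q$ have opposite signs, and $a_0$ has the sign of $\hat a$. Thus $|Q(a_0)|\ge M_{0+}|a_0-\hat a|\,|a_0|$. Moreover $M_{0+}\gtrsim\pi H^2$ and $|\hat a|\ge|M_3|/M_{0+}\gtrsim|H|$. Therefore
\begin{equation}\label{eq:root}
\Bigl|1-\frac{a_0}{\hat a}\Bigr|\lesssim\min\Bigl\{1,\frac{s(H^2+1/L)}{\pi|H|^3}\Bigr\}.
\end{equation}

\textbf{Step 7 (the corrected risk).} Put $\gamma=\av{Z^\to}-p$. By \eqref{eq:small}, $\Delta_*|\gamma|\lesssim|\Delta|(\pi\lambda+\omega)\lesssim\pi|H|$. Expanding $\psi_3$ gives
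\[
\Delta\cov(Z^-,Z^\to)=a_0\gamma+\Delta\av{\psi_3}=a_0\gamma+O(s).
\]
Now $\Rt_G(f)=\av{\ell^\to(f)}-\cov(Y^-,\ell^\to(f))/\hat a$. By Lemma~\ref{lem:noise}, uniformly in $f$,
\[
\Rt_G(f)-\Rfut(f)=\Delta(f)\gamma\Bigl(1-\frac{a_0}{\hat a}\Bigr)+O\Bigl(\rho+\frac{|\Delta|s+\rho/\sqrt L}{|H|}\Bigr).
\]
By \eqref{eq:rel} and \eqref{eq:root}, this is at most a constant times \eqref{eq:goal} in absolute value.

\textbf{Step 8 (eliminate the separation).} By the last inequality in \eqref{eq:rel}, we may replace $L$ by $L_0$ in \eqref{eq:goal}, at the cost of a constant factor. Since $\pi H^2\gtrsim\rho/\sqrt{L_0}$, the second term is then $O((\pi\rho/\sqrt{L_0})^{1/2})$. Since $\min\{x,y\}\le x^{2/3}y^{1/3}$, the third is at most $(\pi^2s/L_0)^{1/3}$. So \eqref{eq:goal} is $O(\mathcal E)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt} (adaptive bound)}
\begin{proof}
Use $u'$ in place of $u$, also in $\omega$. This divides the failure probabilities by $\ln(en)$. The estimates in Step~1 below, at all of the at most $\log_2n$ scales, and the bound \eqref{eq:fall} then hold together with failure probability at most $\delta/4$.

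\textbf{Step 1 (all scales).} Put $\varphi_L=\min\{1,(gL)^{-1/2}\}$. We claim that for large $C_0'$ and all $f$,
\begin{equation}\label{eq:scan}
|V_L(f)-v\theta_L^2\Delta(f)^2|\le\tfrac1{256}\pi\varphi_L\Delta(f)^2+C_3\rho/\sqrt L .
\end{equation}
By Lemma~\ref{lem:quad} and the AM--GM inequality, it suffices to show that $\nu_L\lesssim\pi\varphi_L$ and $|\cov(Z^-,Z^+)-v\theta_L^2|\lesssim(C_0')^{-1/4}\pi\varphi_L$. For $gL\le1$, both follow from \eqref{eq:covz}.

Let $gL>1$. One coordinate of the path changes $\sqrt{N\nu_L}$ by at most $1/L$, and the stationary mean of $\sqrt{N\nu_L}$ is $O(\sqrt{np}/(gL))$. Lemma~\ref{lem:path}(a) gives $\nu_L\lesssim\pi u'/(gL)$. Since $|\cov(Z^-,Z^+)|\le\nu_L$ and $\theta_L\le1/(gL)$, we may replace $\omega$ in both parts of \eqref{eq:covz} by
\[
\min\Bigl\{\omega,\frac{\pi u'}{gL}\Bigr\}\le\Bigl(\frac{\omega\pi u'}{gL}\Bigr)^{1/2}=\pi\varphi_L\Bigl(\frac{(u')^3}{np}\Bigr)^{1/4}.
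\]
This proves \eqref{eq:scan}.

\textbf{Step 2 (the selected scale).} Let $L_*$ be the largest grid point not exceeding $1/g$, and put $A=\pi\Delta_*^2\sqrt{L_*}$. Then $1/L_*\lesssim g+\rho^2$ and $v\theta_{L_*}^2\ge\pi/32$. On the whole grid, $\sqrt L\,\theta_L^2\le\sqrt L\,\varphi_L\le\sqrt{2L_*}$. By \eqref{eq:scan},
\[
T_{L_*}\ge\tfrac7{256}A-C_3\rho,\qquad
T_L\le\pi\Delta_*^2\sqrt L\,\theta_L^2+\tfrac2{256}A+C_3\rho\le2A+C_3\rho .
\]
Take $K_3=1025C_3$. If $T_{\hat L}\le K_3\rho$, then $A\lesssim\rho$, and \eqref{eq:fall} is $O(\rho+(\pi\rho/\sqrt{L_*})^{1/2})=O(\Psi'(\kappa))$.

Otherwise $A\ge512C_3\rho$, and $T_{\hat L}\ge T_{L_*}$ gives $\hat L^{1/2}\theta_{\hat L}^2\ge L_*^{1/2}/64$. In particular $\hat L\gtrsim L_*$. If $g\hat L>1$, then $L_*>1/(2g)$, so $(g\hat L)^{3/2}\le64\sqrt2$ and $g\hat L\le21$. In all cases, $g\le G\lesssim g+\rho^2$.

\textbf{Step 3 (combine).} Condition on the first half. The proof of Theorem~\ref{thm:main} allows any initial law. It gives error $O(\Psi'(\pi^2G))=O(\Psi'(\kappa))$, with failure probability at most $\delta/4$. Conditioning on $Z_n=0$ at most doubles the total failure probability.
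\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (matching lower bound)}
\begin{proof}
\textbf{Step 1 (two reductions).} In both regimes let $x$ be uniform on shattered points $x^1,\dots,x^k$, where $k=d$ or $k=1$. We build worlds indexed by $w\in\{-1,1\}^k$. In world $w$, the future conditional mean of $y$ at $x^i$ is $\tau w_i$, for a fixed $\tau\ne0$. The Bayes rule $f_w$ then belongs to $\Fc$. The excess risk of $\hat f$ is $|\tau|$ times the fraction of points where $\hat f\ne f_w$. Let $\Prob_w$ be the law of $S$ given $Z_n=0$, and let $\Prob_\circ$ be its law when the labels are independent uniform signs.

(A) Suppose that $k=d$ and $\KL(\Prob_w\|\Prob_\circ)\le d/8$ for all $w$. Draw $w$ uniformly and let $X=\sum_i\hat f(x^i)f_w(x^i)$. If $S\sim\Prob_\circ$ independently of $w$, then $X$ is a sum of $d$ independent signs, so $\ln\E e^{X/2}\le d/8$. When $S\sim\Prob_w$, the variational formula for relative entropy therefore gives $\E X/2\le d/8+d/8$. The fraction of errors thus has mean at least $1/4$. In some world, the excess risk is at least $|\tau|/8$ with probability at least $1/7>\delta$.

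(B) Suppose that $k=1$ and $\KL(\Prob_{1}\|\Prob_{-1})\le u/5$. By the Bretagnolle--Huber inequality \citep[Chapter~2]{tsybakov2009}, the two error probabilities sum to at least $\frac12e^{-u/5}$. In one world, the excess risk is thus $|\tau|$ with probability at least $\frac14e^{-u/5}$. This exceeds $\delta=2e^{-u}$, because $u\ge\ln16$.

We will use the fact that the relative entropy between signs with means $b$ and $b'$ is at most $(b-b')^2/(1-b'^2)$.

\textbf{Step 2 (the first term).} Take $P_0=P_1$ with $\E[y\mid x^i]=\tau w_i$. Then (A) applies with $\tau^2=d/(8n)$, and (B) applies with $\tau^2=u/(40n)$. This gives the lower bounds $c\sqrt{d/n}$ and $c\sqrt{u/n}$.

\textbf{Step 3 (switching worlds and their filter).} Now let
\begin{equation}\label{eq:world}
\E[y\mid x=x^i,\,Z=z]=\beta w_i(z-\pi),\qquad \beta^2\le c_0g,
\end{equation}
where $\beta>0$ and $c_0\le1/4$ is a small universal constant. Here $\tau=-\beta\pi\lambda$, so $|\tau|\ge\beta\pi/2$.

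Reverse time, so that the chain starts at $Z_1=0$. Let $m_t\in[-\pi,1-\pi]$ be the conditional mean of $Z_t-\pi$ given the first $t-1$ observations. Then $m_1=-\pi$. Put $\tilde y_t=w_iy_t$ when $x_t=x^i$. The innovation $\xi_t=\tilde y_t-\beta m_t$ has conditional mean zero and conditional variance at most $1$. Bayes' rule gives
\[
m_{t+1}=\lambda\bigl(m_t+\beta B(m_t)\xi_t\bigr),\qquad B(m)=\frac{(\pi+m)(1-\pi-m)}{1-\beta^2m^2}.
\]
On $[-\pi,1-\pi]$ we have $0\le B\le1$ and $B(m)^2\le4(\pi^2+m^2)$, and $B$ is Lipschitz with a universal constant. Thus
\[
\E m_{t+1}^2\le(1-g)\E m_t^2+4\beta^2(\pi^2+\E m_t^2).
\]
Summing over $t$, with $c_0$ small, we obtain
\begin{equation}\label{eq:filter}
\sum_{t\le n}\E m_t^2\lesssim\frac{\pi^2(1+n\beta^2)}g .
\end{equation}

\textbf{Step 4 (the second term).} By the chain rule and \eqref{eq:filter},
\[
\KL(\Prob_w\|\Prob_\circ)\le\beta^2\sum_t\E m_t^2\lesssim\frac{\beta^2}g+\frac{n\pi^2\beta^4}g .
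\]
If $\kappa\ge d/n$, take $\beta^2=c_1g\,(d/(n\kappa))^{1/2}\le c_1g$. The right side is $O(c_1+c_1^2d)$, so (A) applies for small $c_1$. It gives excess risk of order $\pi\beta\asymp(\kappa d/n)^{1/4}$. If $\kappa<d/n$, this quantity is below $\sqrt{d/n}$, and Step~2 suffices.

\textbf{Step 5 (the third term).} Take $k=1$. Let $m_t$ and $m_t'$ be the filters of the worlds $1$ and $-1$, both run on data from world $1$. They predict the label means $\beta m_t$ and $-\beta m_t'$. With $\Sigma_t=m_t+m_t'$, the chain rule gives $\KL(\Prob_1\|\Prob_{-1})\le2\beta^2\sum_t\E\Sigma_t^2$.

The second filter is driven by $-y_t-\beta m_t'=-\xi_t-\beta\Sigma_t$. Adding the two recursions,
\[
\Sigma_{t+1}=\lambda\Bigl[\bigl(1-\beta^2B(m_t')\bigr)\Sigma_t+\beta\bigl(B(m_t)-B(m_t')\bigr)\xi_t\Bigr].
\]
Since $|m_t-m_t'|\le2|m_t|+|\Sigma_t|$,
\[
\E\Sigma_{t+1}^2\le(1-g)\E\Sigma_t^2+C\beta^2(\E m_t^2+\E\Sigma_t^2).
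\]
Sum over $t$, using $\Sigma_1=-2\pi$, \eqref{eq:filter} and the smallness of $c_0$. This gives $\sum_t\E\Sigma_t^2\lesssim\pi^2/g+n\pi^2\beta^4/g^2$, and so
\[
\KL(\Prob_1\|\Prob_{-1})\lesssim\frac{\beta^2}g+\frac{n\pi^2\beta^6}{g^2}.
\]
If $\kappa\ge u/n$, take $\beta^2=c_1g\,(u/(n\kappa))^{1/3}\le c_1g$. The right side is $O(c_1+c_1^3u)$, so (B) applies for small $c_1$. It gives excess risk of order $\pi\beta\asymp\kappa^{1/3}(u/n)^{1/6}$. If $\kappa<u/n$, Step~2 again suffices.

\textbf{Step 6 (combine).} We have $(\kappa u/n)^{1/4}=(\sqrt{u/n})^{1/4}\bigl(\kappa^{1/3}(u/n)^{1/6}\bigr)^{3/4}$. Hence $\Psi(\kappa)$ is at most a constant times the largest of the four lower bounds above.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bal} (balanced regimes)}
\begin{proof}
\textbf{Step 1 (symmetry).} Use the label means in \eqref{eq:world} with $k=1$, $\pi=1/2$ and $\beta^2=g/16$, and reverse time. Exchanging the two states shows that world $-1$ started at $0$ has the same observation law as world $1$ started at $1$.

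\textbf{Step 2 (coupling).} Couple the chains started at $0$ and at $1$ through their refreshments. They disagree at no more than $1/g$ times in expectation, and each such time contributes at most $2\beta^2$ to the conditional relative entropy. By joint convexity, $\KL(\Prob_1\|\Prob_{-1})\le2\beta^2/g=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. In one of the two worlds the learner therefore errs with probability at least $3/8$, and an error costs $\beta\lambda/2\ge\sqrt g/16$.
\end{proof}

\end{document}
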